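# Near-Optimal Information Gathering in Hidden-Goal MDPs of Low Design Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that cannot see its user's goal must decide both how to help and what to find out. Hidden-goal MDPs (HGMDPs) formalize this problem, but they are PSPACE-hard, and the usual heuristics ignore information gathering. In this paper, we identify a parameter that governs its cost. The *design dimension* $D$ is the largest number of independent binary choices about which evidence is collected, disregarding the order of collection and the outcomes. Consider an explicit finite-horizon HGMDP of size $N$ with normalized rewards and goal entropy $H$. Suppose its evidence is presented as Markov threads, at most $w$ of which are in progress at once. We compute an $\varepsilon$-optimal policy in randomized time $\exp(O((D+1)(w+1+H/\varepsilon^2)\log^3(N/\varepsilon)))$. For fixed $\varepsilon$ and polylogarithmic $D$ and $w$ this is quasi-polynomial, even if the assistant chooses what to observe at every step, acts irreversibly, and never identifies the goal. Under the randomized exponential time hypothesis, a nearly linear dependence of the exponent on $D$ is necessary, and polynomial time is impossible even when $D=w=1$.

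## 1. Introduction

Intelligent assistants must usually act before they know what their users want. Fern, Natarajan, Judah, and Tadepalli (2014) modeled this situation by HGMDPs and proved that optimal assistance is PSPACE-complete. They then asked for restricted classes that admit efficient solutions with guarantees. Their own guarantees concern helper action MDPs, where assistance can never do harm. For general HGMDPs they identified information gathering as a central difficulty, and relied on heuristics that largely avoid reasoning about it.

We ask when an assistant can afford to do this reasoning nearly optimally. One might expect the cost to be exponential in the number of decisions that affect what the assistant sees. We show that it can be much smaller. What matters is how many different *collections* of observations can be requested. The order of the requests and their outcomes may both have exponentially many possibilities.

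Our first contribution is an algorithm for every HGMDP. Given a list of such collections, which we call *designs*, it competes with all history-dependent policies whose designs stay in the list. For fixed accuracy and polylogarithmically many concurrent threads, its running time is quasi-polynomial in the sizes of the model and the list. Consequently, it competes with the unrestricted optimum in quasi-polynomial time when the design dimension is also polylogarithmic.

Our second contribution is a converse. Every protocol for gathering information whose dimension is large supports a hard HGMDP. We also show, under the randomized exponential time hypothesis, that quasi-polynomial time is needed already in dimension one.

Our third contribution is the method. We show that an assistant can randomly forget blocks of evidence, at all scales, at a cost controlled by the entropy of the goal. Forgetting also hides every inconsistency in a plan that cannot be detected from a few observations. This turns the solution of a linear program with few constraints into a policy.

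The paper proceeds as follows. Section 2 gives the model. Section 3 presents the dimension and the complexity results, and Section 4 develops the algorithm. We close with related and future work.

## 2. Hidden Goal Markov Decision Processes

An HGMDP $M$ has finite sets of states $S$, assistant actions $A$, and goals $G$. It also has a start state $s_0$, a horizon $m$, and a goal prior $p$ with full support. The agent's goal $g\sim p$ is hidden and fixed. After $m$ steps the assistant receives a reward $R(s_m,g)\in[0,1]$. We write $V(\pi)$ for the expected reward of a history-dependent policy $\pi$, and $H\le\ln|G|$ for the entropy of $p$ in nats.

We fold the agent's turn into the transition and separate out the part that depends on the goal. There is a finite set of *slots*, partitioned into sequences called *threads*. Each pair $(s,a)$ makes at most one *query* $(q,u,o^-)$. Here $q$ is a slot, $u$ is a *control*, and $o^-$ is the outcome of the preceding slot in the thread, or a fixed symbol if $q$ comes first.

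The query has outcome $o$ with probability $P_g(o\mid q,u,o^-)$, also written $P_g(o\mid s,a)$. If there is no query, $o$ is a fixed dummy. The next state is drawn from a goal-independent distribution $T(s'\mid s,a,o)$, and the assistant observes $o$ and $s'$. We require that every trajectory of positive probability queries each thread in order, without gaps or repetitions, and with the correct $o^-$.

A query need not be a question. Typically its outcome is the agent's next move, and its control describes circumstances that the assistant has arranged. Three conventions deserve comment.

- **Presentation:** Every finite-horizon HGMDP has this form. Put the time in the state, use one single-slot thread per step, and take $(s,a)$ as the control. Our parameters depend on the presentation, which is part of the input.

- **Rewards:** Running rewards $R_t(s,a,g)\in[0,r_t]$ with $\sum_t r_t\le1$ are also covered. Let the environment select at most one step, choosing step $t$ with probability $r_t$ and announcing this only after the action. It stores $(t,s,a)$ in the state and pays $R_t(s,a,g)/r_t$ at the end. Original policies keep their values. A new policy keeps its value in the original model when run as though no step had yet been selected.

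- **Computation:** The model is given by rational tables, with $m$ in unary, and $N\ge2$ is its length in bits. Thus $m$, $|S||A|$, and the sizes of the other sets are at most $N$, and every positive entry is at least $2^{-N}$. Computing a policy within a time bound means that randomized preprocessing succeeds with probability at least $0.99$, and that both preprocessing and each decision obey the bound.

## 3. Theoretical Analysis

In this section we define the design dimension, state the upper bounds, and give the lower bounds.

### 3.1 Design Dimension

The *record* $z$ lists the control and outcome of every slot queried so far. It does not say when the queries were made. Its *design* $\delta(z)$ omits the outcomes. A design therefore labels each slot with a control or with "blank," and its filled slots form a prefix of each thread.

**Definition 1.** *A set $\mathcal D$ of designs shatters a set $X$ of slots if each $q\in X$ has two distinct labels such that all $2^{|X|}$ combinations of these labels occur in $\mathcal D$. The dimension of $\mathcal D$ is the largest size of a shattered set. Its concurrency is the largest number of threads that are started but unfinished in one design. The design dimension and concurrency of $M$ are those of its reachable designs.*

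This is the dimension of Natarajan (1989), applied to designs. It is small in several assistance problems.

- **Watching:** The agent follows its own goal-dependent Markov chain while the assistant works alongside it. There is one thread and one control, so $D,w\le1$.

- **Scheduling:** The agent has $w$ activities, each a goal-dependent Markov chain. The assistant's actions determine which advances next, for example by supplying ingredients. Two slots of one thread cannot be shattered, so $D\le w$. There may nevertheless be $m$ adaptive information-gathering decisions and $w^m$ schedules.

- **Asking:** Each question is a single-slot thread with one control, and prerequisites partially order the questions. Shattered sets are antichains, so $D$ is at most the width of the order, and $w=0$.

In each example, the rewards and the goal-independent dynamics are arbitrary.

### 3.2 Complexity of Near-Optimal Assistance

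The following result is proved in Section 4.

**Theorem 1.** *Let $M$ be an HGMDP and $0<\varepsilon<1$. Let $\mathcal D$ be a given list of $K$ designs that contains the empty design and has concurrency $w$. In time*
$$\exp\Big(O\big((w+1+H/\varepsilon^2)\,\log^2N\,\log(KN/\varepsilon)\big)\Big)$$
*one can compute a policy $\hat\pi$ such that, for every policy $\pi$,*
$$V(\hat\pi)\ \ge\ V(\pi)-\Pr\nolimits_\pi[\text{the design ever leaves }\mathcal D]-\varepsilon .$$

For example, suppose there are $w$ threads and a default control. Only $N^{O(w+k)}$ designs use other controls at most $k$ times. Thus $k$ adaptively timed interventions can be added to the scheduling problem at a cost linear in $k$ in the exponent.

**Theorem 2.** *For an HGMDP with design dimension $D$ and concurrency $w$, a policy within $\varepsilon$ of the unrestricted optimum can be computed in time*
$$\exp\Big(O\big((D+1)(w+1+H/\varepsilon^2)\log^3(N/\varepsilon)\big)\Big).$$

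*Proof.* A class of functions from $n$ points to $k$ labels with dimension $D$ has at most $(nk^2)^D$ members (Natarajan, 1989). Hence there are $K=N^{O(D)}$ reachable designs. For each goal, search forward over triples of time, state, and design. This lists the designs in time polynomial in $KN$. Now apply Theorem 1. □

### 3.3 Lower Bounds

We use the randomized exponential time hypothesis (rETH): for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. One may equivalently let $n$ count clauses (Impagliazzo, Paturi, & Zane, 2001).

A *protocol* is a rooted acyclic graph whose edges are labeled by slots and controls, such that every path from the root fills each thread in order. Its designs are those of these paths. An HGMDP *follows* the protocol if its sequence of queries is always such a path. Large dimension causes hardness in every protocol.

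**Theorem 3.** *There are constants $c,\varepsilon_0>0$ with the following property. Suppose we are given a 3-CNF formula with $n\ge2$ clauses, a protocol, and a shattered set of at least $cn\log^c n$ slots with its pairs of labels. In polynomial time we can build an HGMDP following the protocol whose optimal value is $1$ if the formula is satisfiable, and at most $1-2\varepsilon_0$ otherwise.*

*Proof.* We use the PCP of Dinur (2007) and the occurrence reduction of Papadimitriou and Yannakakis (1991). Together they produce a 3-CNF formula with $n'\le n\,\mathrm{polylog}\,n$ clauses and $v\le3n'$ variables, each in at most $B$ clauses. It is satisfiable if the original is. Otherwise every assignment falsifies at least $\gamma n'$ clauses. Here $B$ and $\gamma>0$ are constants.

The goals, which are equally likely, are the clauses and $B$ copies of each variable. A literal *covers* the clauses containing it and the copies of its variable. Give each literal its own shattered slot and a non-blank label from that slot's pair. Querying that slot with that control *selects* the literal.

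The assistant walks along the protocol, may stop anywhere, and may select at most $v$ literals. If a selected literal covers the goal, the outcome reveals the goal and the episode ends with reward $1$. Every other query returns a fixed symbol, and every other ending has reward $0$. By shattering, any set of at most $v$ literals can be selected. The optimal value is therefore the largest fraction of goals covered by such a set.

A satisfying assignment covers every goal. If there is none, consider a selection containing both literals of $x$ variables and neither literal of $y$ variables. The budget gives $x\le y$. Dropping $x$ literals leaves a partial assignment, so at least $\gamma n'-Bx$ clauses were uncovered. Another $By$ variable copies are uncovered. The uncovered fraction is thus at least $\gamma/(1+3B)$, which we take as $2\varepsilon_0$. □

Simulating an $\varepsilon_0$-optimal policy distinguishes the two cases. Taking the protocol to be a sequence of binary choices, rETH therefore excludes time $\exp(D^{1-\alpha}\,\mathrm{polylog}\,N)$ for every $\alpha>0$.

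More generally, take any sequence of protocols whose $j$th member and shattered set are constructible in time polynomial in $j$. Suppose the shattered sets eventually exceed every power of $\log j$. An algorithm running in time $\exp(\log^aN)$, with $a\ge1$, on HGMDPs following these protocols would decide 3-SAT in time $2^{O(\sqrt n)}$, by taking $j=2^{\lceil n^{1/(2a)}\rceil}$. So under rETH no such sequence admits a quasi-polynomial approximation scheme.

Nor can the bound of Theorem 2 be made polynomial.

**Theorem 4.** *Under rETH, no algorithm computes a policy within $1/2$ of optimal in time $\exp(o((\log N/\log\log N)^2))$, even when $D=w=1$.*

The proof is in Appendix A.

## 4. Solving HGMDPs

### 4.1 Overview

We now prove Theorem 1. Add an action **stop** that leads, without a query, to an absorbing state with no queries and reward zero. In the original model it can be replaced by arbitrary behavior without loss. Any policy can stop just before leaving $\mathcal D$. It therefore suffices to compete with a best policy $\pi^*$ that never leaves $\mathcal D$.

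For a record $z$, let $L_g(z)$ be the product of $P_g(o\mid q,u,o^-)$ over its filled slots. On the records with a fixed design, $L_g$ is a probability distribution under which the threads are independent Markov chains. Define
$$L(z)=\sum_g p(g)L_g(z),\qquad b_z(g)=\frac{p(g)L_g(z)}{L(z)},\qquad P_b=\sum_g b(g)P_g .$$
Under any policy, $b_z$ is the posterior over goals.

An exact planner would enforce conservation of probability at every record. We enforce it only on average, conditional on a few outcomes. We then show that a forgetful assistant can execute the resulting plan.

### 4.2 Goal Estimation

Number the slots of each thread from $1$, and let $h(i)$ be the largest power of two dividing $i$. The *block of slot $i$* consists of the slots $j$ of its thread with
$$i-h(i)<j\le i+h(i).$$
Blocks with the same value of $h$ are disjoint, so a slot lies in at most $\Lambda=1+\lfloor\log_2N\rfloor$ blocks. A block is *complete* if all its slots are filled, and *open* if some but not all are. An open block contains the last filled slot of an unfinished thread. Hence a design in $\mathcal D$ has at most $w\Lambda$ open blocks.

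Choose $\rho$ so that $1/\rho$ is an integer between $\Lambda(2w+2+16H/\varepsilon^2)$ and twice that quantity. The assistant stores the *clue* $(u,o^-,o)$ of each filled slot. When a block becomes complete, the assistant draws an independent bit that is $1$ with probability $\rho$. If the bit is $1$, it erases all clues in the block.

The *memory* $\omega$ consists of the design, the bits drawn, and the surviving clues. It can be updated online. For a fixed record, its distribution $\Pr(\omega\mid z)$ does not depend on the order of the queries. Let $b_\omega(g)$ be proportional to $p(g)$ times the likelihood factors of the surviving clues.

Call an action *admissible* if its query, if any, fills the first empty slot of a thread and keeps the design in $\mathcal D$. For policies using admissible actions, define the *forgetful process* by drawing each outcome from $P_{b_\omega}(\cdot\mid s,a)$, and drawing the goal from $b_\omega$ at the end. States and memories are updated as before. Let $V'(\pi)$ be the value in this process.

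For a memory $\omega$ obtainable from $z$, the one-step discrepancy is
$$c_t(z,\omega,s,a)=\begin{cases}\mathrm{KL}\big(P_{b_z}(\cdot\mid s,a)\,\|\,P_{b_\omega}(\cdot\mid s,a)\big),&t<m,\\ \mathrm{KL}(b_z\,\|\,b_\omega),&t=m.\end{cases}$$
If $b_z(g)>0$ then $b_\omega(g)\ge2^{-N(N+1)}$. By data processing, $0\le c_t\le 2N^2$.

**Lemma 1.** *Let $\pi$ use admissible actions, possibly depending on the bits already drawn. In $M$ we have $\mathbb E\sum_{t=0}^m c_t\le\varepsilon^2/8$. Moreover, $|V(\pi)-V'(\pi)|\le\varepsilon/4$.*

*Proof.* The idea is to compare with an observer who knows in advance what will be erased. Draw all bits at the start, and reveal each to the policy when its block is complete. Given the visible history, unrevealed bits retain their independent distributions. Given that history and all bits, the goal still has distribution $b_t=b_{z_t}$.

Call a slot *safe* if every block containing it has bit $0$. Let $\tilde b_t$ be the belief computed from safe filled slots only, and put $Z_t=\mathrm{KL}(b_t\|\tilde b_t)$. Thus $Z_0=0$. Let $i_t$ be the expectation of $\mathrm{KL}(b_{t+1}\|b_t)$ given the visible history through action $a_t$. This is the expected decrease in posterior entropy, so $\mathbb E\sum_t i_t\le H$.

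Condition on the history through $a_t$ and on all bits. At a safe query, both beliefs receive the same likelihood factor. By the chain rule, the expected change in $Z_t$ is $-\mathrm{KL}(P_{b_t}\|P_{\tilde b_t})$. At an unsafe query, $\tilde b_t$ is unchanged and $b_{t+1}$ has mean $b_t$, so the expected change is $i_t$. Without a query nothing changes. Summing gives
$$\mathbb E\Big[Z_m+\sum_{t\text{ safe}}\mathrm{KL}(P_{b_t}\|P_{\tilde b_t})\Big]=\mathbb E\sum_{t\text{ unsafe}}i_t\ \le\ \rho\Lambda H. \tag{1}$$
The inequality holds because the bits of all blocks containing the queried slot are still unrevealed.

Now consider the event that all open blocks, and all blocks containing the queried slot, have bit $0$. Given the visible history, its probability is at least $1-\rho(w+1)\Lambda\ge1/2$. On this event $\tilde b_t=b_{\omega_t}$ and any query is safe, so time $t$ contributes exactly $c_t$ to the left side of (1). Since $c_t$ is determined by the visible history and all terms are nonnegative,
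$$\mathbb E\sum_t c_t\le2\rho\Lambda H\le\varepsilon^2/8.$$

By the chain rule, this sum is the KL divergence from the joint law of the visible history and goal in $M$ to their law in the forgetful process. Pinsker's inequality bounds the total variation distance by $\varepsilon/4$. □

### 4.3 The Relaxed Planning Problem

A triple $(z,s,a)$ is *legal* at time $t<m$ if $\delta(z)\in\mathcal D$, $L(z)>0$, the action is admissible, and the $o^-$ of its query agrees with $z$. At time $m$ the action is a dummy, and only the first two conditions apply. Write $z+o$ for the record after outcome $o$. For a legal triple at time $t<m$,
$$L(z)\,P_{b_z}(o\mid s,a)=L(z+o). \tag{2}$$

A *plan* is a family of numbers $f_t(z,s,a)\in[0,1]$, for $0\le t\le m$, that vanishes on illegal triples. Its inflow at time $0$ is the indicator of the empty record and $s_0$. Its later inflows and its residuals are
$$f^{\rm in}_{t+1}(z',s')=\sum_{z,s,a,o:\ z+o=z'}f_t(z,s,a)\,T(s'\mid s,a,o),\qquad r_t(z,s)=\sum_af_t(z,s,a)-f_t^{\rm in}(z,s).$$
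Given $z',s,a$, at most one pair $(z,o)$ contributes to the first sum. Hence $|r_t|\le N$.

Let $\bar c_t(z,s,a)=\sum_\omega\Pr(\omega\mid z)\,c_t(z,\omega,s,a)$. The objective is $\Gamma(f)=\mathrm{Rew}(f)-\mathrm{Cost}(f)/\varepsilon$, where
$$\mathrm{Rew}(f)=\sum_{z,s,a,g}L(z)f_m(z,s,a)b_z(g)R(s,g),\qquad \mathrm{Cost}(f)=\sum_{t,z,s,a}L(z)f_t(z,s,a)\bar c_t(z,s,a).$$

The policy $\pi^*$ gives the plan
$$f^*_t(z,s,a)=\Pr\nolimits_{\pi^*}[z_t=z,\ s_t=s,\ a_t=a]/L(z).$$
This ratio is at most $1$, because it is the probability of the same event when queries are answered from $z$ and the run is aborted at any query outside $\delta(z)$. By (2), the residuals of $f^*$ vanish wherever $L(z)>0$. Since $\pi^*$ ignores the bits, Lemma 1 gives
$$\Gamma(f^*)\ge V(\pi^*)-\varepsilon/8. \tag{3}$$

Set
$$\beta=\frac{\varepsilon^2}{200KN^6},\qquad d=w\Lambda+\Big\lceil\frac2\rho\ln\frac1\beta\Big\rceil,\qquad \tau=\beta N^{-6d}.$$
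A plan *passes the local tests* if
$$\Big|\sum_{z:\ \delta(z)=\delta,\ z_E=v}p(g)L_g(z)\,r_t(z,s)\Big|\le\tau \tag{4}$$
for all $t,s,g$, all $\delta\in\mathcal D$, all sets $E$ of at most $3d$ filled slots, and all assignments $v$ of outcomes to $E$. There are $KN^{O(d)}$ tests. The next lemma shows that they control the entire residual after forgetting.

**Lemma 2.** *If a plan passes the local tests, then for all $t$, $s$, and $\delta\in\mathcal D$,*
$$\sum_\omega\Big|\sum_{z:\ \delta(z)=\delta}L(z)\Pr(\omega\mid z)\,r_t(z,s)\Big|\le2N\beta .$$

*Proof.* Write $r(z)=r_t(z,s)$. Let $F(\omega)$ be the sign of the inner sum, and let $\phi(z)=\sum_\omega\Pr(\omega\mid z)F(\omega)$. We must bound $\sum_gp(g)\,\mathbb E_{z\sim L_g}[r(z)\phi(z)]$. Fix $g$.

We first generate $z\sim L_g$ from independent uniform seeds $Y_i$, one per filled slot. Within a thread, generate outcomes in decreasing order of $h(i)$. The *parents* of $i$ are those of $i-h(i)$ and $i+h(i)$ that are filled slots. Use $Y_i$ to draw the outcome at $i$ from its conditional distribution given its parents. The Markov property shows that this produces $L_g$. The construction has two useful properties.

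1. A slot outside the open interval $(i-h(i),i+h(i))$ has no parent inside it. Thus $Y_i$ affects only outcomes in that interval, and only clues in the block of $i$.
2. The event that the seeds produce a given $z$ is a product event. Given $z$, the seeds are therefore independent, and the law of $Y_i$ depends only on the outcomes at $i$ and its parents.

We use the Efron–Stein decomposition (O'Donnell, 2014, Section 8.3). A bounded function of independent seeds is the sum of the orthogonal components
$$\phi^X=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}\,\mathbb E[\phi\mid Y_{X'}].$$
If the function does not depend on some seed in $X$, its $X$-component is zero.

For fixed bits $e$, let $F_e$ be $F(\omega)$ viewed as a function of the seeds, so that $\phi=\mathbb E_eF_e$. By the first property, $F_e^X=0$ unless every complete block indexed by $X$ has bit $0$. At most $w\Lambda$ filled slots index incomplete blocks. For $|X|>d$, Cauchy–Schwarz therefore gives
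$$\|\phi^X\|_2^2\le(1-\rho)^{d-w\Lambda}\,\mathbb E_e\|F_e^X\|_2^2\le\beta^2\,\mathbb E_e\|F_e^X\|_2^2 .$$
Since $|F_e|\le1$, these components together have norm at most $\beta$. They contribute at most $N\beta$ to $\mathbb E[r\phi]$.

For $|X|\le d$, we have $\mathbb E[r\phi^X]=\mathbb E\big[r\,\mathbb E[\phi^X\mid z]\big]$. The inner expectation is bounded in absolute value by $2^d$. By the second property, it depends on at most $3d$ outcomes. Hence (4) gives $|\mathbb E[r\phi^X]|\le2^dN^{3d}\tau/p(g)$. There are at most $(N+1)^d$ such sets $X$, so they contribute at most $N^{6d}\tau/p(g)=\beta/p(g)$.

Averaging over $g$ gives $N\beta+|G|\beta\le2N\beta$. □

A plan has exponentially many entries, but we only need to evaluate individual ones.

**Lemma 3.** *In time $N^{O(d)}$, with probability at least $0.99$, we can construct a plan $f$ that passes the local tests and satisfies $\Gamma(f)\ge\Gamma(f^*)-\varepsilon/8$. Each entry can be evaluated in time $N^{O(d)}$.*

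The proof is in Appendix B.

### 4.4 Action Selection

The assistant imagines a record consistent with its memory and acts as the plan would on that record. At time $t$, with memory $\omega$ and state $s$, the policy $\hat\pi$ makes up to $J=\lceil1/\beta\rceil$ trials of the following kind.

1. Draw $z$ with probability proportional to $L(z)\Pr(\omega\mid z)$.
2. Draw $a$ uniformly from $A$.
3. Accept with probability $f_t(z,s,a)$.

It takes the first accepted action and discards the imagined record. If no suitable record exists or all trials fail, it *gives up* and takes **stop**. All these actions are admissible. Step 1 conditions a mixture of products of Markov chains on the surviving clues, so forward-backward sampling implements it in polynomial time.

**Lemma 4.** *If $f$ passes the local tests, then $V'(\hat\pi)\ge\Gamma(f)-\varepsilon/4$.*

*Proof.* Consider an auxiliary process in which the accepted imagined record $z$ generates the outcome, through $P_{b_z}(\cdot\mid s,a)$. At time $m$ it generates the goal through $b_z$. States and memories are updated as usual. After giving up, the process follows the forgetful dynamics. We show that it nearly realizes the plan. Define
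$$\mu_t(\omega,s)=\sum_{z,a}L(z)\Pr(\omega\mid z)f_t(z,s,a),\qquad \mu_t^{\rm in}(\omega,s)=\sum_zL(z)\Pr(\omega\mid z)f_t^{\rm in}(z,s).$$
Lemma 2 gives $\|\mu_t-\mu^{\rm in}_t\|_1\le2KN^2\beta$.

An accepted pair $(z,a)$ has probability proportional to $L(z)\Pr(\omega\mid z)f_t(z,s,a)$. Updating a memory drawn from $\Pr(\cdot\mid z)$ with outcome $o$ gives one drawn from $\Pr(\cdot\mid z+o)$. Together with (2), this shows that the transition following acceptance carries $\mu_t$ exactly to $\mu_{t+1}^{\rm in}$.

Next we account for giving up. Put $L(\omega)=\sum_zL(z)\Pr(\omega\mid z)$, so that $\sum_\omega L(\omega)=K$. When $L(\omega)>0$, a trial succeeds with probability $\alpha=\mu_t(\omega,s)/(|A|L(\omega))$. Since $\alpha(1-\alpha)^J\le1/J$, failures remove at most $K|S||A|/J\le KN\beta$ mass from $\mu_t$.

The process starts from $\mu_0^{\rm in}$, and substochastic transitions do not increase $\ell_1$ distance. By induction, its law on runs that have accepted at every time through $t$ differs from $\mu_t$ in $\ell_1$ by at most
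$$(m+1)(2KN^2+KN)\beta\le\Delta:=5KN^3\beta .$$
Its expected reward is thus at least $\mathrm{Rew}(f)-\Delta$. Let $C$ be its expected sum of $c_t$ over accepted records. Then $C\le\mathrm{Cost}(f)+4N^3\Delta$.

Hide the imagined records. The auxiliary process and the forgetful process under $\hat\pi$ then differ only in how they draw outcomes and the final goal. By the chain rule and convexity, the KL divergence from the former to the latter is at most $C$. Their values therefore differ by at most $\sqrt{C/2}\le C/\varepsilon+\varepsilon/8$. Consequently,
$$V'(\hat\pi)\ge\Gamma(f)-\varepsilon/8-(1+4N^3/\varepsilon)\Delta\ge\Gamma(f)-\varepsilon/4. \qquad\square$$

*Proof of Theorem 1.* Lemmas 1, 4, and 3, followed by (3), give
$$V(\hat\pi)\ge V'(\hat\pi)-\tfrac{\varepsilon}{4}\ge\Gamma(f)-\tfrac{\varepsilon}{2}\ge\Gamma(f^*)-\tfrac{5\varepsilon}{8}\ge V(\pi^*)-\tfrac{3\varepsilon}{4}.$$
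The remaining slack covers finite-precision sampling. Preprocessing and each decision take time $N^{O(d)}$, where $d=O((w+1+H/\varepsilon^2)\log N\log(KN/\varepsilon))$. □

## 5. Discussion and Related Work

Fern et al. (2014) used goal entropy to bound the regret of a myopic assistant relative to an oracle that knows the goal. With irreversible actions no assistant need come close to that oracle, so our benchmark is the best actual assistant. Entropy enters through Lemma 1, where it bounds the cost of forgetting.

HGMDPs are also studied as multi-model, multi-environment, or latent MDPs. Exact planning is PSPACE-hard (Steimle, Kaufman, & Denton, 2021), and Bordais and Raskin (2026) give space-bounded approximation algorithms. The closest earlier planning result is that of Chen, Daskalakis, Golowich, and Rakhlin (2024). They obtain quasi-polynomial time, with a nearly matching lower bound, when the optimal policy quickly separates the hidden models. Golowich, Moitra, and Rohatgi (2023) obtain quasi-polynomial time for POMDPs whose observations are informative about the hidden state. We need neither assumption, and restrict the choice of evidence instead.

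Sparse sampling is exponential in the horizon (Kearns, Mansour, & Ng, 1999). Point-based guarantees depend on covering the reachable beliefs (Hsu, Lee, & Rong, 2007), which our algorithm does not do. When information arrives independently of the decisions, approximation schemes are known for optimal stopping (Goldberg & Chen, 2018), stochastic packing (Cetin, Chen, & Goldberg, 2025), and certain convex programs (Zhang & Jaillet, 2025). In our setting the decisions determine what is observed.

Several ingredients are borrowed. Plans resemble the realization weights of the sequence form (Koller, Megiddo, & von Stengel, 1996). Testing conservation against a few functions is the dual view of approximate linear programming (de Farias & Van Roy, 2003). Lemma 1 is related to label-efficient prediction (Cesa-Bianchi, Lugosi, & Stoltz, 2005). Lemma 2 combines Lévy's midpoint construction with the standard fact that noise suppresses high-degree components. Perturbing a control problem in order to smooth it was suggested by the work of Krylov (2000).

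For the lower bounds, coverage reductions for observation selection are familiar (Krause & Guestrin, 2005). Theorem 4 uses the test of Freivalds (1977) in the manner of streaming interactive proofs (Cormode, Thaler, & Yi, 2011).

## 6. Summary and Future Work

We showed that near-optimal assistance, including adaptive information gathering, takes quasi-polynomial time at fixed accuracy when the design dimension and concurrency are polylogarithmic. Under rETH, the dependence on dimension is nearly optimal, and some quasi-polynomial factor is unavoidable.

The algorithm is not practical as it stands. For $D=w=1$ and fixed accuracy, our bounds place the logarithm of the running time between roughly $\log^2N$ and $\log^4N$. We also leave open whether the dependence on concurrency is necessary, and how to find a presentation of small dimension automatically.

## Appendix A. Proof of Theorem 4

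By splitting variables, rETH excludes time $2^{o(n)}$ for formulas with $n$ variables, clauses of size at most three, and at most three occurrences of each variable. Pad so that $n=h^2$. The number of satisfying assignments is at most $2^n$, so it is zero exactly when it is divisible by each of the first $n+1$ primes above $70n$. Fix one such prime $Q=n^{O(1)}$ and work over $\mathbb F_Q$.

Let $\Phi$ be the product of the standard clause polynomials. It has degree at most three in each variable. The sum-check protocol (Lund, Fortnow, Karloff, & Nisan, 1992) verifies the claim $\sum_{x\in\{0,1\}^n}\Phi(x)=0$ as follows. In round $i$ the prover sends a polynomial $\psi$ of degree at most three. The verifier checks that $\psi(0)+\psi(1)$ equals the current claim, draws a uniform $\xi_i$, and adopts $\psi(\xi_i)$ as the new claim. Finally it compares the claim with $\Phi(\xi)$. A true claim can be made to pass always, and a false one passes with probability at most $3n/Q$.

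The verifier stores only counters and a constant number of field elements, provided that it can make $3n$ lookups of its old coins to evaluate $\Phi(\xi)$. We let the assistant be the prover and keep the verifier's storage in the state. The hidden goal will check the lookups.

Arrange the coins, row by row, in an $h\times h$ matrix $\Xi$. The goal is a uniform pair $(\sigma,y)$ of vectors in $\mathbb F_Q^h$ with $\sigma\ne0$. Given the goal, $\Xi$ is uniform subject to $\Xi\sigma=y$. Its rows are then independent, so the current partial row is a Markov chain. We use this chain as the only thread, with a single control, and keep its last outcome in the state. Thus $D=w=1$. Averaged over goals, $\Xi$ is uniform and independent of $\sigma$.

The state also holds two vectors $\lambda,\eta\in\mathbb F_Q^h$, initially zero. To look up a coin in row $j$, the assistant names a vector $x$ claimed to be that row, and the verifier reads the coin from $x$. The environment then draws a uniform $\gamma\in\mathbb F_Q$, adds $\gamma$ to $\lambda_j$, and adds $\gamma x$ to $\eta$. The reward is $1$ if the verifier accepts and $\eta\cdot\sigma=\lambda\cdot y$, and $0$ otherwise.

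True answers leave the error vector $\eta-\Xi^{\mathsf T}\lambda$ unchanged, so the value is $1$ when the claim is true. After each false answer, the error vector is zero with probability at most $1/Q$. A nonzero final error is orthogonal to $\sigma$ with probability at most $1/Q$, because $\sigma$ is independent of everything the assistant sees. Hence, when the claim is false, the value is at most $(3n+3n+1)/Q\le1/10$.

Simulating a policy within $1/2$ of optimal distinguishes these cases, with error reduced by repetition. The model has size $N=Q^{\Theta(h)}$, so $(\log N/\log\log N)^2=\Theta(n)$. Running the supposed algorithm for all $n+1$ primes would contradict rETH. □

## Appendix B. Proof of Lemma 3

We first replace $\bar c_t$ by an average over a fixed random sample of bit vectors. There are $2^{\mathrm{poly}(N)}$ arguments and $c_t\le2N^2$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(N/\beta)$ samples and bits of precision give error at most $\beta$ everywhere, with probability at least $0.999$. The objective of any plan changes by at most $(m+1)KN\beta/\varepsilon\le\varepsilon/100$.

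Draw $x=(t,z,s,a)$ by choosing $t,s,a$ and a design uniformly, and then drawing $z$ from $L$ for that design. Put $W=(m+1)K|S||A|$. The approximate objective is $\mathbb E[f(x)U(x)]$, where $U$ is $W$ times the corresponding reward minus penalty.

Consider a test with parameters $t',s',g,\delta,E,v$, and let $\chi(z)$ indicate that $\delta(z)=\delta$ and $z_E=v$. The sum in (4) equals $\mathbb E[f(x)\Psi(x)]-y$, where
$$\Psi(x)=Wb_z(g)\Big(\mathbf 1_{t=t',\,s=s'}\,\chi(z)-\mathbf 1_{t=t'-1}\sum_oP_g(o\mid s,a)T(s'\mid s,a,o)\chi(z+o)\Big)$$
and $y=p(g)\mathbf 1_{t'=0,\,s'=s_0}\,\chi(\emptyset)$. Set $U$ and $\Psi$ to zero on illegal triples. Collect all tests into vectors, still called $\Psi$ and $y$. These quantities are computable in time $N^{O(d)}$, and $|U|$, $\|\Psi\|_2$, and $\|y\|_2$ are at most some $B=N^{O(d)}$ with $B\ge1$. Also $\mathbb E[f^*\Psi]=y$.

Run projected gradient ascent on a multiplier $\theta$ in the Euclidean ball of radius $C=3B/\tau$, starting at zero. In round $j$, define
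$$f^j(x)=\mathbf 1[\,U(x)>\theta_j\cdot\Psi(x)\,],\qquad e_j=\mathbb E[f^j\Psi]-y .$$
As the gradient, use a fresh sample estimate of $e_j$ with error at most $\tau/(4C)$ in norm. The estimates have norm at most $2B$. With step size $C/(2B\sqrt k)$, the average regret over $k$ rounds is at most $2BC/\sqrt k$ (Zinkevich, 2003). Take $k=\lceil(4BC/\tau)^2\rceil$. With $N^{O(d)}$ samples, all estimates are accurate with probability at least $0.999$.

Let $f$ and $e$ be the averages of the $f^j$ and $e_j$. Regret and estimation each contribute at most $\tau/2$, so
$$C\|e\|_2\le\frac1k\sum_j\theta_j\cdot e_j+\tau .$$
Each $f^j$ maximizes the Lagrangian pointwise, which gives $\mathbb E[f^jU]-\theta_j\cdot e_j\ge\mathbb E[f^*U]$. Averaging yields
$$\mathbb E[fU]\ge\mathbb E[f^*U]+C\|e\|_2-\tau .$$
It follows that $\|e\|_2\le(2B+\tau)/C\le\tau$, so $f$ passes every test. It also follows that
$$\Gamma(f)\ge\Gamma(f^*)-\tau-\varepsilon/50\ge\Gamma(f^*)-\varepsilon/8.$$
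An entry of $f$ can be evaluated from the stored multipliers in time $N^{O(d)}$. □
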